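\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cG}{\mathcal G}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\logit}{logit}

\begin{document}

\title{Endpoint Likelihoods for $[0,1]$ Outcome Data:\\ Can Any of Them Estimate the Mean?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One way to extend beta regression to $y\in[0,1]$ is to keep the beta density for interior observations and assign a likelihood contribution to each zero and one. Hahn (2023) proposed such contributions so that the single parameter $\mu$ would describe the expectation of $y$. We ask whether any choice of contributions achieves this when the interior observations are exactly beta distributed. None does. For arbitrary contributions and almost every inflated beta population, either the likelihood is eventually unbounded or $\hat\mu$ converges to a value other than $E(Y)$. More generally, a two-parameter exponential family with a precision parameter escapes this conclusion if and only if $y$ is one of its canonical statistics. We then find the best order of bias among smooth contributions for the beta family. If endpoints have probability $p$, Hahn's contributions and data nudging give bias of order $p$. We construct contributions with bias $O(p^2)$ and prove that this order cannot be improved.
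\end{abstract}

\section{Introduction}

Proportions such as employment rates and quality of life scores often include exact zeros and ones. The endpoint heterogeneous beta regression model of \citet{hahn23} handles them economically. Interior observations keep their beta density with mean $\mu$, a one contributes $\mu/(1-\mu)$ to the likelihood, and a zero contributes $(1-\mu)/\mu$. The intention is that $\mu$ then describes the mean of all the data, endpoints included.

These two contributions are one choice among many, so it is natural to ask which choice makes $\hat\mu$ converge to $E(Y)$. In this paper we show that no choice does (Theorem \ref{thm:beta}). We identify the two-parameter families that could replace the beta for this purpose (Theorem \ref{thm:family}), and we determine the smallest order of bias attainable if the beta is retained (Theorem \ref{thm:order}). In a regression the bias can reverse the sign of a slope (Corollary \ref{cor:sign}).

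\section{Literature Review}

Classic beta regression \citep{ferrari04} uses the density
\begin{equation}\label{eq:beta}
f(y|\mu,\phi)=\frac{y^{\alpha-1}(1-y)^{\beta-1}}{B(\alpha,\beta)},\qquad \alpha=\mu\phi,\quad \beta=(1-\mu)\phi,
\end{equation}
on $0<y<1$, with $g(\mu)$ linear in the predictors for a link function $g$. Several treatments of endpoints keep \eqref{eq:beta} and add a term $h_0$ to the log-likelihood for each zero and a term $h_1$ for each one. Deleting the endpoints gives $h_0=h_1=0$. Nudging them inward by $\delta$ \citep{verkuilen12} gives $h_1=\log f(1-\delta|\mu,\phi)$. Model 3 of \citet{hahn23} has
\begin{equation}\label{eq:hahn}
h_1=-h_0=\logit\mu .
\end{equation}
Model 2 of that paper has the same estimates of $(\mu,\phi)$, and Model 4 caps the terms \eqref{eq:hahn} at $\log\phi$ or $\log(\phi-1)$. Hahn studied the existence of the MLE and compared it with the arithmetic mean by simulation, but did not derive its limit.

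Other approaches change the treatment of the interior or the meaning of $\mu$. Augmented beta regression \citep{ospina10} estimates the endpoint probabilities separately, and its $\mu$ is the mean of the interior observations. \citet{kubinec23} weights the interior density by a probability depending on $\mu$. \citet{kosmidis25} and \citet{kim25} extend the support and then censor or truncate, while Hahn's Model 1 uses a mixture. Our results do not cover these approaches.

The closest theoretical result is due to \citet{gmt84}. Under regularity conditions, a likelihood indexed by its mean estimates the mean consistently for \emph{every} data distribution if and only if it is a linear exponential family. \citet{savage71} gave the corresponding characterization of scoring rules, and \citet{zhao92} studied such likelihoods with an additional shape parameter. This theory explains the consistency of fractional logit \citep{papke96} and cobin regression \citep{lee25}. It also explains why beta regression can be inconsistent when the interior shape is wrong. It does not settle our question, in which the interior shape is right and $h_0,h_1$ may be designed freely. For the families considered here, Theorem \ref{thm:family} obtains the linear exponential form from a much weaker requirement: consistency on some set of positive measure in a four-parameter model.

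We borrow several ideas. The set of distributions with a given optimal parameter is convex \citep{osband85,gneiting11}. The Lipschitz estimate in Lemma \ref{lem:segment} follows the argument for displacement interpolation in \citet{mccann97}. The construction in Section \ref{sec:order} combines quasi-likelihood \citep{wedderburn74} with an orthogonal nuisance parameter \citep{cox87}.

\section{Endpoint Rules}

We begin with a class of interior densities that includes the beta.

\begin{definition}
A \emph{mean-precision family} is a family of densities
\[
f(y|\theta)=f_0(y)\exp\{\theta\cdot T(y)-A(\theta)\},\qquad 0<y<1,\quad\theta\in\Theta\subset\R^2,
\]
where $f_0>0$, $T$ is continuous and one-to-one with range not contained in a line, and the natural parameter space $\Theta$ is open. We require a smooth reparameterization of $\Theta$ by $(\mu,\phi)\in(0,1)\times(0,\infty)$, where $\mu$ is the mean and the variance tends to zero as $\phi\to\infty$ with $\mu$ fixed.
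\end{definition}

For the beta family, $\theta=(\alpha,\beta)$, $T(y)=(\log y,\log(1-y))$ and $A=\log B$.

We use the following standard facts \citep{brown86}. The statistic $T$ is complete, $A$ and $\mu$ are analytic in $\theta$, and $I=\nabla^2A=\mathrm{Cov}(T)$ is positive definite. The map $\theta\mapsto\tau=\nabla A(\theta)=E_\theta(T)$ is an analytic diffeomorphism onto $\cT$, the interior of the convex hull of the range of $T$. We also use the fact that a nonzero analytic function on a connected open set vanishes only on a null set.

Let $m(\tau)$ be the mean expressed as a function of $\tau$, and put $H=\nabla^2m$ and $V=\nabla m^\top I\,\nabla m$. Since $I\nabla m=\nabla_\theta\mu=\mathrm{Cov}(T,Y)$, the quantity $V$ is the variance of the linear projection of $Y$ on $T$. Hence
\begin{equation}\label{eq:V}
0<V\le \mathrm{Var}_\theta(Y).
\end{equation}

Let $\cE$ be the set of endpoints that occur, namely $\{0\}$, $\{1\}$ or $\{0,1\}$. A sample of size $N$ has $n_j$ observations at $j\in\cE$ and $n_\beta$ in the interior. We work without predictors until Section \ref{sec:groups}.

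\begin{definition}
An \emph{endpoint rule} consists of functions $h_j(\theta,\gamma)\in[-\infty,\infty)$, $j\in\cE$, which are simultaneously finite at some point. The optional parameter $\gamma$ ranges over an arbitrary set. The log-likelihood is
\begin{equation}\label{eq:ll}
\log\ell(\theta,\gamma)=\sum_{0<y_i<1}\log f(y_i|\theta)+\sum_{j\in\cE}n_jh_j(\theta,\gamma).
\end{equation}
\end{definition}

No continuity or normalization is required. For example, $\gamma$ could be an estimated nudge or a separate precision for the endpoints. By \emph{estimates} we mean any sequence of parameter values that comes within $o(N)$ of the supremum of \eqref{eq:ll}. This includes the MLE whenever it exists.

The observations are independent. Each equals $j\in\cE$ with probability $p_j>0$ and is otherwise drawn from the member of the family with $E(T)=\tau$. Write $p=\sum_jp_j<1$ and $t_j=p_j/(1-p)$. A population is then a point $z=(\tau,t)$ of $\cT\times(0,\infty)^{\cE}$, and its mean is
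\[
E(Y)=M(z)=\frac{m(\tau)+\sum_j j\,t_j}{1+\sum_jt_j}.
\]
``Almost every'' refers to Lebesgue measure in $z$, or equivalently in $(\mu,\phi)$ and the $p_j$.

\subsection{Large-Sample Behavior}

Let $\cG$ be the closure in $\Theta\times\R^{\cE}$ of the set of finite pairs $(\theta,h(\theta,\gamma))$, and define
\[
F(\theta,h;z)=\theta\cdot\tau+h\cdot t-A(\theta),\qquad U(z)=\sup_{(\theta,h)\in\cG}F(\theta,h;z).
\]
The function $U$ is convex for every rule. Call $z$ \emph{stable} if $U$ is finite near $z$ and differentiable at $z$. A finite convex function is differentiable almost everywhere, and its gradient is continuous on the Borel set where it exists \citep[Theorem 25.5]{rockafellar70}.

\begin{lemma}\label{lem:limit}
If $z$ is stable, then $(\theta^*,h^*)=\nabla U(z)$ belongs to $\cG$ and maximizes $F(\cdot\,;z)$. With probability one, estimates exist for large $N$ and $\hat\theta\to\theta^*$. At almost every other $z$, with probability one, \eqref{eq:ll} is unbounded above for all large $N$.
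\end{lemma}

\begin{proof}
Let $\hat z$ consist of the average of $T$ over the interior observations and the ratios $n_j/n_\beta$. Then $\hat z\to z$ almost surely, and \eqref{eq:ll} equals $n_\beta F(\theta,h;\hat z)$ plus a term free of the parameters.

Let $z$ be stable, and let $\hat h$ be the value of $h$ at the estimate. For all $z'$,
\[
U(z')\ge F(\hat\theta,\hat h;z')=U(\hat z)-o(1)+(\hat\theta,\hat h)\cdot(z'-\hat z).
\]
Since $U$ is continuous near $z$, the vectors $(\hat\theta,\hat h)$ are bounded, and each limit point is a subgradient at $z$. They therefore converge to $\nabla U(z)$. It follows that $A(\hat\theta)$ is bounded, so $\theta^*\in\Theta$ by Fatou's lemma. Passing to the limit gives $(\theta^*,h^*)\in\cG$ and $F(\theta^*,h^*;z)=U(z)$.

The convex set $\{U<\infty\}$ has a null boundary, and almost every point of its interior is stable. If $z$ is outside its closure, then eventually $U(\hat z)=\infty$.
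\end{proof}

At a stable $z$, write $\mu^*$, $\phi^*$ and $\tau^*=\nabla A(\theta^*)$ for the limiting fitted values. The rule \emph{succeeds} at $z$ if $z$ is stable and $\mu^*=M(z)$. It \emph{fails} at $z$ if $z$ is stable and $\mu^*\ne M(z)$, or if the likelihood is almost surely unbounded for all large $N$. By Lemma \ref{lem:limit}, it succeeds or fails at almost every $z$. The next lemma reduces our question to the geometry of $m$.

\begin{lemma}\label{lem:segment}
At almost every $z$ where a rule succeeds, $m$ is affine and nonconstant on the line segment from $\tau$ to $\tau^*$.
\end{lemma}

\begin{proof}
The set where $M(z)=m(\tau)$ is null. Outside it, success gives $m(\tau^*)\neq m(\tau)$, so we need only prove that $m$ is affine on the segment. If this is false, there is a compact set $S$ of positive measure at each point of which the rule succeeds and $m$ is not affine on the segment. For $z\in S$ and $1/3\le s\le2/3$, put
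\[
\Phi_s(z)=sz+(1-s)(\tau^*(z),0).
\]

We first show that $\Phi_s(S)$ has positive measure. Let the eigenvalues of $I$ lie in $[c_1,c_2]$, with $c_1>0$, on the compact convex hull of $\theta^*(S)$. Take two points of $S$ with the same $t$. Denote differences between them by $\Delta$, and let $d=s\Delta\tau+(1-s)\Delta\tau^*$. Convexity of $U$ gives $\Delta\theta^*\cdot\Delta\tau\ge0$, so $\Delta\theta^*\cdot d\ge(1-s)c_1|\Delta\theta^*|^2$. Thus $(1-s)|\Delta\tau^*|\le(c_2/c_1)|d|$, and
\[
s|\Delta\tau|\le(1+c_2/c_1)|d|.
\]
So $\Phi_s$ maps the slice of $S$ at $t$ into the slice at $st$ with a Lipschitz inverse, uniformly in $t$. Fubini's theorem gives the claim.

Next we show that each point $(\tau',t')$ lies in $\Phi_s(S)$ for at most countably many $s$. If $(\tau',t')=\Phi_s(z)$, then
\[
F(\theta,h;\tau',t')=sF(\theta,h;z)+(1-s)\{\theta\cdot\tau^*-A(\theta)\}.
\]
The pair $(\theta^*,h^*)$ maximizes both terms over $\cG$, and the second term is maximized only when $\theta=\theta^*$. Hence $(\tau',t')$ determines $\theta^*$, whatever the value of $s$. With $r=1/s$, the equation $M(z)=\mu^*$ becomes
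\[
m\bigl(\tau^*+r(\tau'-\tau^*)\bigr)=\mu^*+r\sum_jt'_j(\mu^*-j).
\]
The right side is affine in $r$. The left side is analytic on an interval, and it is not affine because $z\in S$. There are therefore at most countably many solutions.

By Fubini's theorem, the compact set $\{(s,\Phi_s(z)):1/3\le s\le2/3,\ z\in S\}$ has positive measure by the first claim and measure zero by the second. This is a contradiction.
\end{proof}

\subsection{The Beta Family}

\begin{theorem}\label{thm:beta}
For the beta family, with either endpoint or both, every endpoint rule fails at almost every population.
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:limit} and \ref{lem:segment}, it suffices to show that there is no segment on which $m$ is affine and nonconstant. Here $\cT=\{e^{\tau_1}+e^{\tau_2}<1\}$, whose boundary is the curve $\{T(a):0<a<1\}$. Also $\tau=(\psi(\alpha)-\psi(\phi),\psi(\beta)-\psi(\phi))$, where $\psi$ is the digamma function.

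We first extend $m$ across the boundary. Binet's formula \citep[6.3.21]{abramowitz64} gives $\psi(1/x)=-\log x+\rho(x)$ for $x>0$, where
\[
\rho(x)=-\frac x2-2x^2\int_0^\infty\frac{s\,ds}{(1+x^2s^2)(e^{2\pi s}-1)}=-\frac x2-\frac{x^2}{12}+O(x^4)
\]
is infinitely differentiable on $\R$. With $\epsilon=1/\phi$ and $\nu=1-\mu$,
\begin{equation}\label{eq:tau}
\tau=\bigl(\log\mu+\rho(\epsilon/\mu)-\rho(\epsilon),\ \log\nu+\rho(\epsilon/\nu)-\rho(\epsilon)\bigr).
\end{equation}
This map is smooth across $\epsilon=0$. There $\tau=T(\mu)$, and the partial derivatives
\begin{equation}\label{eq:partials}
\tau_\mu=(1/\mu,\,-1/\nu),\qquad \tau_\epsilon=-\tfrac12(\nu/\mu,\,\mu/\nu)
\end{equation}
are linearly independent. The derivative of $e^{\tau_1}+e^{\tau_2}$ in $\epsilon$ is $-1/2$ there, so locally $\cT$ corresponds to $\epsilon>0$. By the inverse function theorem, $m$ extends smoothly across each boundary point. Solving $\nabla m\cdot\tau_\mu=1$ and $\nabla m\cdot\tau_\epsilon=0$ gives
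\begin{equation}\label{eq:grad}
\nabla m(T(a))=\bigl(a^2,\,-(1-a)^2\bigr).
\end{equation}

Now suppose that $m$ is affine and nonconstant on a segment. By analyticity it is affine on the whole intersection of that line with $\cT$. This intersection is bounded because $0<m<1$. It is therefore a chord with ends $T(a)$ and $T(b)$, $a\ne b$, where $m$ takes the values $a$ and $b$. By \eqref{eq:grad},
\[
b-a=\nabla m(T(a))\cdot\{T(b)-T(a)\}=\int_a^b\Bigl\{\frac{a^2}{y}+\frac{(1-a)^2}{1-y}\Bigr\}dy
=b-a+\int_a^b\frac{(y-a)^2}{y(1-y)}\,dy .
\]
The last integral is nonzero, which is a contradiction.
\end{proof}

\subsection{Other Interior Densities}

One might hope to avoid Theorem \ref{thm:beta} by replacing the beta density. When both endpoints occur, we can say exactly which replacements work.

\begin{theorem}\label{thm:family}
Consider a mean-precision family with $\cE=\{0,1\}$.
\begin{enumerate}
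\item[(a)] If $y\equiv c_0+c\cdot T(y)$ for some $c_0\in\R$ and $c\in\R^2$, there is an endpoint rule that, for each $\tau$, succeeds at all sufficiently small $t$.
\item[(b)] Otherwise, every endpoint rule fails at almost every population.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix.
\end{proof}

Part (a) applies to $T=(y,y^2)$ with $f_0=1$, a family containing the truncated normal densities. Part (b) applies to three common alternatives to the beta:
\begin{itemize}
\item the simplex family, with $T=(1/y,\,1/(1-y))$;
\item the logit-normal family, with $T=(\logit y,\,(\logit y)^2)$;
\item the unit gamma family, with $T=(\log y,\,\log(-\log y))$.
\end{itemize}

\subsection{The Smallest Order of Bias}\label{sec:order}

We return to the beta family. Endpoints are often rare, so we ask how quickly the bias can vanish as $p\to0$. Call a rule \emph{regular} if it has no parameter $\gamma$, each $h_j$ is twice continuously differentiable, and $h_j\le C(1+\phi+|A|)$ for some constant $C$. The last condition keeps the likelihood bounded when endpoints are rare. Define
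\begin{equation}\label{eq:kappa}
\kappa_j(\theta)=\nabla m\bigl(\nabla A(\theta)\bigr)\cdot\nabla_\theta h_j(\theta)-(j-\mu).
\end{equation}
The first term is the influence of an observation at $j$ on the fitted mean, while $j-\mu$ is its influence on the true mean.

To construct a rule with $\kappa_j\equiv0$, consider
\[
\lambda=\alpha\psi(\alpha)+\beta\psi(\beta)-\phi\psi(\phi)-\log B(\alpha,\beta),
\]
which is minus the entropy of $\logit Y$. Let $\sigma$ be the precision of the symmetric beta distribution with the same value of $\lambda$. The Appendix shows that $(\mu,\sigma)\in(0,1)\times(0,\infty)$ is a smooth reparameterization. Writing $V$ in these coordinates, we define the \emph{calibrated rule}
\begin{equation}\label{eq:calibrated}
h_j(\mu,\sigma)=\int_{1/2}^{\mu}\frac{j-u}{V(u,\sigma)}\,du-\sigma\log(1+\sigma).
\end{equation}

\begin{theorem}\label{thm:order}
Let the interior observations be beta distributed with fixed parameter $\theta$.
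\begin{enumerate}
\item[(a)] For a regular rule, the population is stable for all sufficiently small $p$, and
\[
\mu^*-E(Y)=\sum_jp_j\kappa_j(\theta)+O(p^2).
\]
\item[(b)] The calibrated rule is regular and has $\mu^*-E(Y)=O(p^2)$ for every $\theta$. Its MLE exists for every sample with two distinct interior values, whatever the number of endpoints.
\item[(c)] Let $\cE=\{1\}$. For every regular rule and almost every $\theta$,
\[
\liminf_{p\to0}\frac{|\mu^*-E(Y)|}{p^2}>0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix.
\end{proof}

The reason for (c) is that removing the first two orders of bias leaves at most two candidates for the endpoint score $\nabla_\theta h_1$ at almost every $\theta$. Neither candidate is the gradient of a function.

\section{Applications}

\subsection{Bias of Existing Rules}

Let $\cE=\{1\}$. Hahn's rule \eqref{eq:hahn} is regular, because $h_1\le\phi-\log\beta$ and $B(\alpha,\beta)\ge2^{-\phi}/\beta$. From \eqref{eq:V} and \eqref{eq:kappa},
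\[
\kappa_1=\frac{V}{\mu(1-\mu)}-(1-\mu)\le\frac1{1+\phi}-(1-\mu).
\]
Thus a fraction $p$ of ones raises the true mean by $p(1-\mu)$, but to first order it raises the fitted mean by at most $p/(1+\phi)$. For the Beta$(8,3)$ distribution used in the simulation of \citet{hahn23}, the fit recovers at most $11/36$ of the change. This agrees with the report there that the Model 3 estimate falls below the arithmetic mean as ones are added. It also shows that the gap persists in large samples.

Deletion and nudging are regular as well. Deletion has $\kappa_1=-(1-\mu)$. Nudging has
\[
\kappa_1=\nabla m\cdot\{T(1-\delta)-\tau\}-(1-\mu),
\]
which tends to $-\delta$ as $\phi\to\infty$ with $\mu=1-\delta$. For all three rules $\kappa_1$ is analytic and not identically zero. Their bias is therefore of exact order $p$ for almost every $\theta$, compared with exact order $p^2$ for the calibrated rule.

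\subsection{Comparison of Two Groups}\label{sec:groups}

The bias also affects slopes. Consider beta regression with $g(\mu_i)=b_0+b_1x_i$, where $g$ is an increasing bijection from $(0,1)$ to $\R$. The predictor takes the values 0 and 1, each with positive limiting frequency. The precision may be common or specific to each group.

\begin{corollary}\label{cor:sign}
Fix any endpoint rule. For almost every stable population $z$ for the group $x=1$, there is a beta population for the group $x=0$ such that $\hat b_1$ converges almost surely to a value whose sign is opposite to that of $E(Y|x=1)-E(Y|x=0)$.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:beta} we may assume $\mu^*\ne M(z)$. Give group 0 the precision $\phi^*$ and a mean $\mu_0$ strictly between $\mu^*$ and $M(z)$.

The supremum of the joint log-likelihood is at most the sum of the two separate suprema. The gap is $o(N)$: take parameters for group 1 with $(\theta,h)$ arbitrarily close to $(\theta^*,h^*)$, and give group 0 the mean $\mu_0$ and the same precision. Joint estimates are therefore within $o(N)$ of the supremum in each group. The fitted means converge to $\mu^*$ in group 1 by Lemma \ref{lem:limit}, and to $\mu_0$ in group 0 by strict concavity in $\theta$. Hence $\hat b_1\to g(\mu^*)-g(\mu_0)$, whose sign is opposite to that of $M(z)-\mu_0$.
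\end{proof}

In this example the model for $E(Y|x)$ is correct, and both interior distributions are exactly beta.

\section{Concluding Remarks}

No choice of endpoint contributions makes the beta parameter $\mu$ estimate the overall mean, outside a null set of inflated beta populations. The same holds for the simplex, logit-normal and unit gamma families when both endpoints occur. An analyst who needs a consistent estimate of $E(Y)$ can instead combine the components of an augmented model, or use a likelihood in which $y$ is a canonical statistic, such as fractional logit.

The bias need not be large, and Theorem \ref{thm:order} shows that it can be reduced to second order in the endpoint probability. That theorem has limitations. Its constants depend on $\theta$, its lower bound is proved only for regular rules, and we have not examined the finite-sample performance of the calibrated rule. It applies to a single sample, or to groups with their own precisions. The best order of bias for general designs with a common precision is not determined here.

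\appendix
\section*{Appendix}

We use two facts about differentiation. First, if two maps agree on a measurable set and are differentiable relative to that set at one of its density points, their derivatives agree there. Second, by Alexandrov's theorem, the gradient of a finite convex function is almost everywhere differentiable relative to the set where it exists, and its derivative is symmetric \citep[Theorem 13.51]{rw98}.

\subsection*{Proof of Theorem \ref{thm:family}}

(a) Here $m(\tau)=c_0+c\cdot\tau$. Choose vectors $T^{(j)}$ with $c_0+c\cdot T^{(j)}=j$, and put $h_j=\theta\cdot T^{(j)}-A(\theta)$. Then
\[
F=(1+t_0+t_1)\{\theta\cdot\bar\tau-A(\theta)\},\qquad \bar\tau=\frac{\tau+t_0T^{(0)}+t_1T^{(1)}}{1+t_0+t_1}.
\]
For small $t$ we have $\bar\tau\in\cT$. Then $z$ is stable, $\tau^*=\bar\tau$, and $\mu^*=m(\bar\tau)=M(z)$.

(b) The function $m$ is not affine. Indeed, $y$ is a Borel function of $T(y)$, so $m=c_0+c\cdot\tau$ would give $y\equiv c_0+c\cdot T(y)$ by completeness and continuity. Thus $H\not\equiv0$. Suppose that some rule succeeds on a set of positive measure. We show that $V$ then depends only on $\mu$.

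\emph{Step 1: a field of lines.} By Lemma \ref{lem:segment}, at almost every successful $z$ the vector $v=(\tau^*-\tau)/(M(z)-m(\tau))$ satisfies
\begin{equation}\label{eq:null}
\nabla m(\tau)\cdot v=1,\qquad v^\top H(\tau)v=0 .
\end{equation}
If $\det H\not\equiv0$, discard the closed null set where $\det H=0$. Otherwise discard the closed null set where $H=0$. Near any remaining point, the directions with $v^\top Hv=0$ form at most two distinct analytic line fields. By a countable covering, there are an open disc $W$, an analytic field $v$ on $W$ satisfying \eqref{eq:null}, and a compact set $S$ of successful populations with positive measure, such that on $S$
\[
\tau\in W,\qquad \tau^*=\tau+\{M(z)-m(\tau)\}v(\tau),
\]
and $m$ is affine along the line through $\tau$ and $\tau^*$.

For such a $\tau$, the fixed vector $v(\tau)$ satisfies \eqref{eq:null} at nearby points of this line. By continuity it belongs to the same line field there, so $v(\tau+rv(\tau))=v(\tau)$ for small $r$. Writing $D$ for the Jacobian in $\tau$, we have $(Dv)v=0$ on a set of positive measure, and hence throughout $W$. Define
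\[
\vartheta(\tau,u)=(\nabla A)^{-1}\bigl(\tau+\{u-m(\tau)\}v(\tau)\bigr)
\]
on the open set $\Omega\subset W\times\R$ where the argument lies in $\cT$. For each $\tau$ the admissible $u$ form an interval containing $m(\tau)$, so $\Omega$ is connected. From $\nabla m\cdot v=1$ and $(Dv)v=0$ we obtain
\begin{equation}\label{eq:kill}
(D\vartheta)v=0\quad\text{on }\Omega .
\end{equation}

\emph{Step 2: symmetry.} On $S$ we have $\nabla_\tau U(z)=\vartheta(\tau,M(z))$. Put $q=1/(1+t_0+t_1)$, so that $\nabla_\tau M=q\nabla m$. Apply the two differentiation facts to $U(\cdot,t)$ for each $t$. They show that
\begin{equation}\label{eq:sym}
D\vartheta+q\,(\partial_u\vartheta)\,\nabla m^\top
\end{equation}
is symmetric at $u=M(z)$ for almost every $z\in S$.

The map $(\tau,t_0,t_1)\mapsto(\tau,M,q)$ is a diffeomorphism onto its image. This is where both endpoints are needed. The antisymmetric part of \eqref{eq:sym} is analytic in $(\tau,u,q)\in\Omega\times\R$ and vanishes on a set of positive measure, so it vanishes identically. Thus $D\vartheta$ and $(\partial_u\vartheta)\nabla m^\top$ are separately symmetric. The second property gives $\partial_u\vartheta=w\,\nabla m$, where $w=v\cdot\partial_u\vartheta$ is analytic.

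\emph{Step 3: the contradiction.} The matrix
\[
\partial_uD\vartheta=\nabla m\,(\nabla_\tau w)^\top+wH
\]
is symmetric, so $\nabla_\tau w$ is a multiple of $\nabla m$. Multiplying this matrix by $v$ on both sides and using \eqref{eq:null} and \eqref{eq:kill} shows that the multiple is zero. Hence $\nabla_\tau w=0$.

At $u=m(\tau)$ we have $\partial_u\vartheta=I^{-1}v$, so $v=wI\nabla m$. Then \eqref{eq:null} gives
\[
1=w(\tau,m(\tau))\,V(\tau).
\]
It follows that $\nabla V$ is parallel to $\nabla m$ on $W$, and by analyticity on all of $\cT$. So $V$ does not depend on $\phi$. This contradicts \eqref{eq:V}, because the variance tends to zero as $\phi\to\infty$. \qed

\subsection*{Proof of Theorem \ref{thm:order}}

(a) Let $\tau=\nabla A(\theta)$ and $K(\theta')=A(\theta')-A(\theta)-(\theta'-\theta)\cdot\tau$. This function is strictly convex with minimum zero at $\theta$. It therefore grows at least linearly, and
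\begin{equation}\label{eq:coercive}
|\theta'|+|A(\theta')|\le C\{1+K(\theta')\}.
\end{equation}
Let $(\tau',t)$, with $t\ge0$, be within distance $\eta$ of $(\tau,0)$. Regularity and \eqref{eq:coercive} give
\[
F(\theta',h(\theta');\tau',t)-F(\theta,h(\theta);\tau',t)\le-K(\theta')+C'\eta\{1+K(\theta')\}.
\]
For small $\eta$ the maximum is thus attained inside a small disc about $\theta$, on which the objective has a negative definite Hessian. The maximizer is unique, and it is continuously differentiable in $(\tau',t)$ by the implicit function theorem. This proves stability and gives $\theta^*-\theta=O(p)$.

The first-order condition is $\tau=\tau^*-d$, where $d=\sum_jt_j\nabla_\theta h_j(\theta^*)$. Expanding $m(\tau)$ about $\tau^*$ yields
\begin{equation}\label{eq:expand}
\frac{\mu^*-M}{1-p}=\mu^*-m(\tau)-\sum_jt_j(j-\mu^*)
=\sum_jt_j\kappa_j(\theta^*)-\tfrac12d^\top H(\tau^*)d+O(p^3).
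\end{equation}
Since $\kappa_j$ is continuously differentiable, (a) follows.

(b) We have $\lambda=\theta\cdot\nabla A-A$, so $\nabla_\theta\lambda=I\theta$. With $\mu$ fixed,
\[
\frac{\partial\lambda}{\partial\log\phi}=\theta^\top I\theta=\alpha^2\psi'(\alpha)+\beta^2\psi'(\beta)-\phi^2\psi'(\phi)>0 .
\]
This derivative tends to $1$ as $\phi\to0$ and to $1/2$ as $\phi\to\infty$. Hence $\lambda$ increases from $-\infty$ to $\infty$, and $(\mu,\sigma)$ is a smooth reparameterization.

Now $\nabla m\cdot\nabla_\theta\lambda=\nabla_\theta\mu\cdot\theta=0$ and $\nabla m\cdot\nabla_\theta\mu=V$. Along a curve of constant $\sigma$ we therefore have
\begin{equation}\label{eq:curve}
\frac{d\theta}{d\mu}=\frac{\nabla m}{V},\qquad \frac{d\tau}{d\mu}=\frac{\nabla_\theta\mu}{V}=\frac{(1-\mu,\,-\mu)}{\phi V}.
\end{equation}
Thus $\kappa_j=V\,\partial h_j/\partial\mu-(j-\mu)$ in the coordinates $(\mu,\sigma)$, and this is zero for \eqref{eq:calibrated}.

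Next we show that for every $\eta\in(0,1)$ there is a constant $C_\eta$ with
\begin{equation}\label{eq:growth}
h_j\le\eta\phi+C_\eta .
\end{equation}
By reflection it suffices to treat $j=1$. Let $Q$ be the integral in \eqref{eq:calibrated}. If $\mu\le1/2$ then $Q\le0$, so suppose $\mu>1/2$. The function
\[
\chi(x)=x\psi'(x)=\int_0^\infty\frac{s/x}{1-e^{-s/x}}\,e^{-s}\,ds
\]
is strictly decreasing, and inverting $I$ gives
\[
\nabla m=\frac{\bigl(\chi(\beta)-\chi(\phi),\ \chi(\phi)-\chi(\alpha)\bigr)}{\phi^2\det I}.
\]
By \eqref{eq:curve}, as $\mu$ increases from $1/2$ with $\sigma$ fixed, $\beta$ decreases from $\sigma/2$ and $\phi$ increases from $\sigma$. Also $dQ=\phi\,d\tau_1$. Since $\alpha\ge\phi/2$ and $\psi'(x)\le1/x+1/x^2$,
\[
0<-\tau_1=\psi(\phi)-\psi(\alpha)\le\beta\psi'(\alpha)\le\frac\sigma\phi+\frac{2\sigma}{\phi^2}
\]
along the curve. Integration by parts gives
\[
Q\le(\sigma+2)+\int_\sigma^\phi\Bigl(\frac\sigma x+\frac{2\sigma}{x^2}\Bigr)dx
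\le4+\sigma+\sigma\log\frac\phi\sigma\le4+\eta\phi+\sigma\log\frac1\eta ,
\]
where the last step uses $\log x\le\eta x-1-\log\eta$. Subtracting $\sigma\log(1+\sigma)$ proves \eqref{eq:growth}. So the rule is regular, and its bias is $O(p^2)$ by (a).

If a sample has two distinct interior values, its average of $T$ lies in $\cT$. Define $K$ with this average in place of $\tau$. By \eqref{eq:coercive} and \eqref{eq:growth} with $\eta$ small, the log-likelihood is at most $-n_\beta K/2$ plus a constant. Since $A\to\infty$ at the boundary of $\Theta$, the sublevel sets of $K$ are compact. The MLE therefore exists.

(c) Put $k=(k_1,k_2)=\nabla_\theta h_1$. Where $\kappa_1\ne0$, the claim follows from (a). At almost every point where $\kappa_1=0$, we also have $\nabla\kappa_1=0$. At such a point $\kappa_1(\theta^*)=o(p)$, and \eqref{eq:expand} gives $(\mu^*-M)/p^2\to-k^\top Hk/2$. It remains to prove that
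\[
S=\{\theta:\kappa_1=0,\ k^\top Hk=0\}
\]
is null.

We use the coordinates $(\mu,\epsilon)$ of \eqref{eq:tau}, again with $\nu=1-\mu$. The identity $m(\tau(\mu,\epsilon))=\mu$ gives $\nabla m\cdot\tau_\mu=1$ and $\nabla m\cdot\tau_\epsilon=0$. Hence on $S$,
\begin{equation}\label{eq:k}
k=\nu(\tau_\mu+r\tau_\epsilon),\qquad e_0+2e_1r+e_2r^2=0
\end{equation}
for some real $r$, where $e_0,e_1,e_2$ are the entries of $H$ in the basis $(\tau_\mu,\tau_\epsilon)$. Differentiating the identity a second time gives
\[
e_0=-\nabla m\cdot\tau_{\mu\mu},\qquad e_1=-\nabla m\cdot\tau_{\mu\epsilon},\qquad e_2=-\nabla m\cdot\tau_{\epsilon\epsilon}.
\]
These functions are analytic for $\epsilon>0$ and smooth across $\epsilon=0$. At $\epsilon=0$, \eqref{eq:tau} gives
\[
\tau_{\mu\mu}=-(\mu^{-2},\nu^{-2}),\quad \tau_{\mu\epsilon}=\tfrac12(\mu^{-2},-\nu^{-2}),\quad \tau_{\epsilon\epsilon}=-\tfrac16(\mu^{-2}-1,\nu^{-2}-1).
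\]
By \eqref{eq:grad}, $(e_0,e_1,e_2)=(0,-1,(1-2\mu)/6)$ there. So neither $e_2$ nor the discriminant $\Lambda=e_1^2-e_0e_2$ vanishes identically. At almost every point of $S$ we therefore have $e_2\ne0$ and $\Lambda>0$, and $r$ is one of
\[
r_\pm=(-e_1\pm\sqrt\Lambda)/e_2 .
\]

In the coordinates $(\mu,\phi)$, we have $\partial_\phi h_1=\mu k_1+\nu k_2$ and $\partial_\mu h_1=\phi(k_1-k_2)$. Equality of the mixed partial derivatives says that
\[
R=\partial_\mu(\mu k_1+\nu k_2)-(1-\epsilon\,\partial_\epsilon)(k_1-k_2)
\]
vanishes. Let $R_\pm$ be the same expression computed for the fields $\nu(\tau_\mu+r_\pm\tau_\epsilon)$. If $S$ had positive measure, then $k$ would agree with one of these fields on a set of positive measure. Their first derivatives would agree at its density points, so $R_+R_-$ would vanish on a set of positive measure.

The expression $R_\pm$ is affine in $r_\pm$ and its first derivatives, with analytic coefficients. Hence $e_2^2\Lambda R_\pm=X_0\pm X_1\sqrt\Lambda$, where $X_0$ and $X_1$ are analytic on the whole parameter space. Wherever $R_\pm$ are defined,
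\[
e_2^4\Lambda^2R_+R_-=X_0^2-X_1^2\Lambda .
\]
It suffices to show that this analytic function is not identically zero.

Near $(\mu,\epsilon)=(1/4,0)$ both roots are smooth across $\epsilon=0$, where they equal $0$ and $12/(1-2\mu)$. At $\epsilon=0$, \eqref{eq:partials} shows that the field in \eqref{eq:k} has
\[
\mu k_1+\nu k_2=-\frac{\nu r}2,\qquad k_1-k_2=\frac{1-r(1-2\mu)/2}{\mu}.
\]
The two values of $R$ there are
\[
-\frac1\mu\qquad\text{and}\qquad\frac5\mu-\frac6{(1-2\mu)^2}.
\]
Both equal $-4$ at $\mu=1/4$. Hence $X_0^2-X_1^2\Lambda\ne0$ at $\mu=1/4$ for small $\epsilon>0$, and $S$ is null. \qed

\end{document}
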